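\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Approximation Guarantees for Reactive Multicast in Cache-Assisted Wireless Networks with Finite File Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station serves Poisson requests for a file with a finite lifetime. It uses the same transmissions to fill $n$ wireless cache nodes, which have disjoint service regions and unlimited storage. Lv, Huang and Wang bounded the value function of this scheduling problem by two expressions that are linear in the cache state. We show that, with $m$ requests, their lower bound can be off by a factor $m$, and their upper bound and its one-step policy by a factor $\Omega(n/\log n)$. For known statistics, we then give a randomized policy and two-sided bounds, computable in time polynomial in $n$ and $m$, that are accurate within a factor $O(\log m)$ on every instance. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ if the shadowing of different nodes may be arbitrarily correlated. For independent shadowing, as in the original model, we also obtain the factor $O(\log(2/p_0)\log\log m)$, where $p_0>0$ is the probability that a user lies outside all service regions. For fixed $p_0$, this factor is doubly logarithmic in the number of requests and does not depend on the number of nodes, the pathlosses or the shadowing distributions. The guarantees hold even after the unavoidable cost of serving uncovered users is subtracted.
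\end{abstract}

\section{Introduction}

A cache node without a backhaul link can obtain a popular file only by listening to the downlink. Whenever the base station (BS) serves a user, it must therefore decide how much extra resource to spend so that cache nodes decode the file too. Spending now offloads later requests. Waiting may bring better channels, but it uses up the lifetime of the file. This paper studies how closely the best trade-off can be approached in polynomial time.

\subsection{Related Works}

Our model is due to Lv, Huang and Wang \cite{LHW,LHW0}. They described reactive multicast by a finite-horizon Markov decision process (MDP) with exponentially many states, and approximated its value function by a sum of single-node terms. Their central analytical result \cite[Lemma~6]{LHW} says that this sum is an upper bound and that the corresponding one-stage sum is a lower bound. Lv, Wang, Cui, Gong and Tan \cite{LWCGT} later added cache-size constraints, treated the random number of stages exactly, and derived further bounds for a linear approximation. MDPs for other caching and multicast models are studied in \cite{ZCT,SCL,SGG}. To our knowledge, no approximation ratio that is logarithmic or better has been proved for the model of \cite{LHW}.

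The problem is also a stochastic covering problem with delay costs. Set cover with delay \cite{ACKT} and prophet set cover \cite{GKL} admit polylogarithmic and logarithmic ratios, respectively. There the elements arrive and the sets are always available. Here the sets arrive, and the rate at which they can be bought depends on earlier decisions. Crutchfield et al.\ \cite{CDFKS} obtained a doubly logarithmic ratio for scheduling jobs that fail at random. Their scheduler sees an outcome only after acting, whereas the BS sees the channels first and can wait for a rare favorable realization.

Several of our tools are known. Answering the current arrival as an offline solution would is a standard idea in online optimization; see \cite{KRTV} and the posterior matching of \cite{KMPS}. We also use repeated randomized rounding for set cover \cite{Vaz}, the rent-or-buy rule \cite{KMRS}, logarithms of failure probabilities as in \cite{CDFKS}, systematic sampling \cite{Madow}, and the ballot theorem \cite{Feller}.

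\subsection{Our Contributions}

We consider reactive multicast with known statistics and no cache-size limit, where the BS selects which decoding nodes store a segment. Let $n$ be the number of nodes, $m$ the number of requests, and $p_0$ the probability that a user is outside all service regions.
\begin{itemize}
\item We compute a policy, and upper and lower bounds on the value function, that are accurate within $O(\log m)$ on every instance (Theorem~\ref{thm:main}(a)). The bounds of \cite{LHW} can be off by polynomial factors (Example~\ref{ex}).
\item Under independent shadowing and $p_0>0$, we also achieve the factor $O(\log(2/p_0)\log\log m)$ (Theorem~\ref{thm:main}(b)). The main step is a counting argument. It shows that a cheap schedule which never looks at the nodes' channels leaves a remaining cost of only $\mathrm{polylog}(m)$ times the optimum. Then $O(\log\log m)$ repetitions of a linear programming rule absorb this remainder.
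\item With arbitrarily correlated shadowing, a factor $o(\log m)$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $p_0=1/2$ (Theorem~\ref{thm:hard}). So independence cannot be dropped from the previous item.
\end{itemize}
These are worst-case results. The constants are large, and we make no claim about numerical performance in small networks.

\section{System Model}

\subsection{Network Model}

The cell contains one BS and cache nodes with disjoint service regions $\mathcal C_1,\mathcal C_2,\dots$. The rest of the cell is $\mathcal C_0$. During the lifetime of a file, its requests form a Poisson process. A user in $\mathcal C_i$ gets a segment of the file from node $i$, at no cost to the BS, if that node stores it. Otherwise the BS must transmit the segment, and only then may it do so. As in \cite[Definition~2]{LHW} and \cite[Eq.~(5)]{LWCGT}, the BS selects which of the nodes able to decode will store the segment. Remark~\ref{rem:auto} treats the variant in which all of them do.

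\subsection{Downlink Physical Layer Model}

As in the scheduling algorithm of \cite{LHW}, receivers are ordered by a large-scale gain $g$, which accounts for pathloss, shadowing and interference and is observed by the BS. With power $P\le P_B$ and $N$ symbols, a receiver decodes a segment of $R^I$ bits if $N\psi(gP)\ge R^I$, where $\psi$ is the increasing ergodic rate function. The transmission costs $(P+w)N$. Define the \emph{price} of the receiver as
\[
\phi(g)=\min_{0<P\le P_B}\frac{(P+w)R^I}{\psi(gP)} .
\]
The cheapest transmission that serves a set of receivers costs the largest of their prices. Nothing else about the physical layer will be used.

For a fixed segment, a request is thus a triple $(L,U,X)$. Here $L$ is the index of the user's region, $U>0$ is the user's price, and $X=(X_i)$ lists the prices of the nodes. The triples are i.i.d., $\E U<\infty$, and $X$ is independent of $(L,U)$. We speak of \emph{independent shadowing} if the $X_i$ are also mutually independent, as in the transition law of \cite[Section~III-B]{LHW}. They need not be identically distributed.

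The performance bounds hold for arbitrary laws. For statements about running time, the laws of $(L,U)$ and of $X$ (or of each $X_i$, under independence) are given as finite tables of rational numbers. Polynomial time means polynomial in the size of these tables and in the number of requests.

\section{Finite-Horizon MDP Formulation}

\subsection{Problem Formulation}

Costs and actions separate over segments, and requests are i.i.d. By induction in Bellman's equations, the value function of a file is the sum of the value functions of its segments. We therefore fix one segment. Let $[n]=\{1,\dots,n\}$, $n\ge1$, be the nodes that initially lack it, omitting those whose regions have probability zero. Put
\[
p_i=\Pr(L=i),\qquad r_i=\E[U\one(L=i)],\qquad u_i=r_i/p_i\quad(\text{the last for }i\ge1).
\]
We call $r_i$ the \emph{rent} of node $i$. Write $p(A)$ and $r(A)$ for sums over $A\subseteq[n]$, and $R=r([n])$.

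\begin{Definition}[State and Policy]
The state $A_t$ is the set of nodes lacking the segment before request $t$. If $L_t\in A_t\cup\{0\}$, a policy pays some $y_t\ge U_t$ and removes from $A_t$ any subset of $\{i:X_{it}\le y_t\}$. Otherwise $y_t=0$ and $A_{t+1}=A_t$. Decisions may be randomized and may depend on the past and on the current request.
\end{Definition}

\begin{Problem}[Fixed Number of Requests]\label{prob:main}
Given $m$ and $A_1=A$, minimize the \emph{excess cost}
\begin{equation}\label{eq:excess}
\E\sum_{t=1}^m y_t-mr_0=\E\sum_{t=1}^m\Big[(y_t-U_t)\one(L_t\in A_t\cup\{0\})+r(A_t)\Big].
\end{equation}
Denote the minimum by $\Delta_m(A)$, and let $\Delta=\Delta_m([n])$.
\end{Problem}

The identity holds because request $t$ is independent of $A_t$. It gives $R\le\Delta\le mR$. The excess cost is also the expected sum of the nonnegative \emph{net payments} $y_t-U_t\one(L_t=0)$. Hence an optimal policy has expected total net payment $\Delta$ and expected total rent at most $\Delta$.

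In the notation of \cite{LHW}, $\widetilde V_m(\widetilde S)-\widetilde V_m(\widetilde S_f^*)$ is the sum of the minimum excess costs of the segments. An approximation ratio for the excess cost implies the same ratio for the total cost. For one segment, \cite[Lemma~6]{LHW} reads
\begin{equation}\label{eq:old}
r(A)\le\Delta_m(A)\le\sum_{i\in A}\Delta_m(\{i\}).
\end{equation}

\begin{Example}\label{ex}
If always $X_i\ge U+mR$, then $\Delta=mR$. The lower bound in \eqref{eq:old} is then off by a factor $m$.

Next let $m=n\ge20$, $p_0=1/2$ and $p_i=1/(2n)$. Let $U=1/n$ in $\mathcal C_0$ and $U=2$ elsewhere, so that $r_i=1/n$. Let the $X_i$ be independent and uniform on $\{1,n/10\}$. Paying $\max(U,1)$ fills all nodes in $O(\log n)$ transmissions on average. Hence $\Delta=O(\log n)$.

Now consider one missing node and $k\ge n/2$ requests. If the node is filled with probability $q$, the expected net payment is at least $q/2$ and the expected rent is at least $(1-q)/2$. Thus $\Delta_k(\{i\})\ge1/4$, and the upper bound in \eqref{eq:old} is at least $n/4$.

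The fixed-horizon form of \cite[Algorithm~1]{LHW} minimizes the current payment plus this upper bound at the next state. With probability at least $1/2$, at least $n/2$ nodes have the high price at the first request. The rule values them at $n/8$ or more, so it pays $n/10$. Its cost is therefore $\Omega(n/\log n)$ times the optimum.
\end{Example}

\subsection{Approximation of the Cost-to-Go Function}

Suppose that the number of remaining requests is Poisson with mean $\mu$. Let $\Delta^{W}$ be the minimum expected cost from state $[n]$, less $\mu r_0$. The following lemma complements the one-sided comparison in \cite[Lemma~2]{LHW}.

\begin{Lemma}[Random Number of Requests]\label{lem:poisson}
If $m=\lfloor\mu\rfloor\ge1$, then
\[
\Big(1-\frac1{2\sqrt m}\Big)\Delta\le\Delta^W\le\Big(1+\frac1{2\sqrt m}+\frac1m\Big)\Delta .
\]
A policy with excess cost at most $\alpha\Delta$, continued with $y_t=U_t$ after request $m$, has excess cost at most $5\alpha\Delta^W$ under Poisson requests. If $\mu<1$, always paying $U_t$ is within a factor $2$ of $\Delta^W$.
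\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

It remains to solve Problem~\ref{prob:main}. The case $m=1$ is trivial, so let $m\ge2$ and
\[
J=\lceil\log_2(m+1)\rceil,\qquad\text{so that } J\ge2\text{ and }2^{J-1}\le m<2^J .
\]

\section{Polynomial-Time Solution with Bounded Error}

Filling a node saves rent, but it also removes opportunities to transmit. We first solve a problem in which the opportunities do not depend on the state. Section~\ref{sub:policy} then deals with this dependence.

\subsection{An Auxiliary Problem}

Number the nodes so that $u_1\le\dots\le u_n$. Put $u_{n+1}=\infty$ and $\pi_k=p_0+p([k])$. Then
\begin{equation}\label{eq:prefix}
p_0+p(A)\le\pi_k+r(A)/u_{k+1}\qquad(A\subseteq[n],\ 0\le k\le n).
\end{equation}
A \emph{type-$k$ slot} is a request together with its \emph{offset}
\[
Z=U\ \text{ if }L=0,\qquad Z=0\ \text{ if }L\in[k],\qquad Z=-\infty\ \text{ otherwise}.
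\]
A \emph{surcharge} $a\ge0$ \emph{reaches} node $i$ if $a\ge Y_i:=(X_i-Z)^+$. While the nodes in $[k]$ lack the segment, the BS can realize a surcharge $a$ by paying $U+a$ whenever $Z\ge0$. When $Z=-\infty$, no node is reached.

\begin{Problem}[State-Independent Opportunities]\label{prob:aux}
Fix $k$ with $\pi_k>0$ and a nonempty $B\subseteq[n]$. Choose surcharges $a_1,\dots,a_m$ in $m$ type-$k$ slots. Let $\tau_i$ be the first slot in which $i$ is reached, or $m$ if there is none. The cost is $\sum_ta_t+\sum_{i\in B}r_i\tau_i$.
\end{Problem}

Let $D=D_k(B)$ be the expectation of the minimum cost \emph{in hindsight}, that is, with all $m$ slots known in advance. Note that $D\ge r(B)$.

\begin{Lemma}[Comparison]\label{lem:compare}
Suppose that $\pi\ge\pi_k$ and $u\in(0,\infty]$ satisfy $p_0+p(A)\le\pi+r(A)/u$ for all $A\subseteq[n]$. Then
\[
D_k(B)\le\Big(1+\frac{\pi}{\pi_k}+\frac{r(B)}{u\pi_k}\Big)\Delta .
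\]
\end{Lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Scheduling for the Auxiliary Problem}

Given $m$ slots, consider the linear program
\begin{equation}\label{eq:lp}
\min\ \sum_t\bar x_t+\sum_{i\in B}\sum_t r_is_{it}\qquad\text{s.t.}\quad s_{it}+\sum_{v<t}x_v([Y_{iv},\infty))\ge1,\quad 0\le s_{it}\le1 .
\end{equation}
Here $x_t$ is a probability distribution on $\{0\}\cup\{Y_{it}:Y_{it}\le m\,r(B)\}$, and $\bar x_t$ is its mean. A hindsight optimum is feasible with $s_{it}=\one(\tau_i\ge t)$. So the expected value of \eqref{eq:lp} is at most $D$.

\emph{Rule $t$} acts on the current slot as follows. It puts this slot in position $t$, samples the other $m-1$ slots afresh, solves \eqref{eq:lp} with fixed tie-breaking, and draws the surcharge from $x_t$.

\begin{Definition}[Background Schedule]
A background is a causal, possibly randomized, choice of surcharges $a'_1,\dots,a'_m$ that uses only the offsets. Let $\sigma_i$ be the first $t$ with $Y_{it}\le\max(a'_t,r_it)$, or $m$ if there is none. The \emph{payment} and the \emph{residual} of the background are
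\[
c=\E\sum_ta'_t,\qquad \mathcal R=\sum_{i\in B}r_i\,\E\sigma_i .
\]
\end{Definition}

\begin{Algorithm}[Interleaved Scheduling]\label{alg:inter}
Fix a background and an integer $\Lambda\ge1$.
\begin{itemize}
\item In slot $2t-1$, apply rule $\lceil t/\Lambda\rceil$.
\item Treat slot $2t$ as slot $t$ of the background. Use the least surcharge that is at least $a'_t$ and reaches every not yet reached node $i\in B$ with $Y_i\le r_it$.
\end{itemize}
\end{Algorithm}

\begin{Lemma}[Cost of Interleaving]\label{lem:inter}
For every background the following hold.
\begin{itemize}
\item[(i)] Given the history up to a stopping time $T$ with $\sigma_i>T$, the expectation of $r_i(\sigma_i-T)$ is at most $6D$.
\item[(ii)] Algorithm~\ref{alg:inter} has expected cost at most $3\Lambda D+c+3e^{-\Lambda}\mathcal R$.
\end{itemize}
\end{Lemma}
\begin{proof}
See Appendix C.
\end{proof}

The ratio thus depends only logarithmically on $\mathcal R/D$. The zero background has $\mathcal R\le6nD$ by (i). We next replace $n$ by a power of $J$.

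\subsection{A Background for Independent Shadowing}

Fix a budget $b\ge r(B)$ and sampled offsets $z_1,\dots,z_m$. Let $\bar F_i(y)=\Pr(X_i>y)$, and define the grid $\mathcal G=\{b2^{-\ell}:0\le\ell\le J\}$. For $0\le j<J$, let $\omega_{ij}=\min(r_i2^j,b)$, and let $\beta_{ij}$ be the least grid value that is at least $\omega_{ij}$. A \emph{plan} $\mathcal P$ is a multiset of pairs $(t,a)$, each consisting of a sample index and a surcharge. Put
\begin{equation}\label{eq:G}
g_{ij}=\prod_{t<2^j}\bar F_i(z_t+\beta_{ij})\prod_{(t,a)\in\mathcal P,\ t<2^j}\bar F_i(z_t+a),\qquad G_j=\sum_{i\in B}\omega_{ij}g_{ij}.
\end{equation}
The next lemma is the only place where independence across nodes is used.

\begin{Lemma}[Existence of a Good Plan]\label{lem:plan}
Assume independent shadowing. With probability at least $7/8-D/b$ over $z$, there are $\hat a_1,\dots,\hat a_m\in\mathcal G$ with $\sum_t\hat a_t\le3b$ such that the plan $\{(t,\hat a_t)\}$ has $G_j\le24J^2b$ for all $0\le j<J$.
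\end{Lemma}
\begin{proof}
See Appendix D.
\end{proof}

The following algorithm finds a comparable plan and replays it on the real slots. For $1\le j<J$, let $I_j=\{2^{j-1},\dots,2^j-1\}$.

\begin{Algorithm}[Background Schedule]\label{alg:back}
\
\begin{itemize}
\item \textbf{Step 1 (planning).} Make trials with $b=r(B),2r(B),4r(B),\dots$, each with a fresh sample $z$. In a trial, enumerate all \emph{caps} $\gamma_1,\dots,\gamma_{J-1}$ that are positive multiples of $3b/J$ with sum at most $6b$. For given caps, a pair $(t,a)\in I_j\times\mathcal G$ is \emph{allowed} if $a\le\gamma_j$. Give each allowed pair a variable $x_{ta}\in[0,1]$. Define $G_j(x)$ by replacing the second product in \eqref{eq:G} with
\[
\prod_{(t,a)\text{ allowed},\ t<2^j}\max\{\bar F_i(z_t+a),2^{-J}\}^{x_{ta}} .
\]
Minimize $\max_jG_j(x)$ within a factor $2$, subject to $\sum a\,x_{ta}\le3b$. Stop as soon as a value of at most $50J^2b$ is found.

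\item \textbf{Step 2 (rounding).} For each $I_j$, sort its allowed pairs by decreasing $z_t+a$. In this order, give them consecutive half-open intervals of lengths $x_{ta}$, starting at $0$. Draw $\xi$ uniformly from $[0,1)$, and put in $\mathcal P$ the pairs whose intervals meet $\xi+\mathbb Z$. Add one \emph{extra pair} $(t,\gamma_j)$, where $t$ maximizes $z_t$ over $I_j$.

\item \textbf{Step 3 (replay).} Run stages $j=1,\dots,J-1$, each made of $J+3$ consecutive \emph{sweeps}. A sweep of stage $j$ matches real slots to the indices $t<2^j$. A slot with offset $Z$ takes an unmatched index with the largest $z_t\le Z$, if there is one. The sweep ends when all these indices are matched.

There is one sweep for each $a\in\mathcal G$. It pays $a$ in the slot matched to $t\in I_j$ if $(t,a)$ was selected in Step 2. One more sweep pays for the extra pair in the same way. The last sweep pays for no pair. Stage $J$ consists of all remaining slots. In every slot, the surcharge is raised to at least $b2^{-J}$.
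\end{itemize}
\end{Algorithm}

\begin{Lemma}[Payment and Residual]\label{lem:back}
Under independent shadowing, Algorithm~\ref{alg:back} runs in polynomial time and has $c\le480D$ and $\mathcal R\le12100\,J^5D$.
\end{Lemma}
\begin{proof}
See Appendix E.
\end{proof}

\begin{Corollary}\label{cor:aux}
Problem~\ref{prob:aux} has a causal polynomial-time policy with expected cost at most $\alpha_0D$, where $\alpha_0=3\ln(6n)+6$. Under independent shadowing one may also take $\alpha_0=15\ln J+516$.
\end{Corollary}
\begin{proof}
In Lemma~\ref{lem:inter}, use the zero background with $\Lambda=\lceil\ln(6n)\rceil$, or Algorithm~\ref{alg:back} with $\Lambda=\lceil5\ln J\rceil+10$.
\end{proof}

\begin{Remark}[Automatic Storing]\label{rem:auto}
Let $p_0>0$, and run this policy with $k=0$ and $B=[n]$. By Lemma~\ref{lem:compare} with $(\pi,u)=(1,\infty)$, its excess cost is at most $(1+1/p_0)\alpha_0\Delta$. This bound persists if every node able to decode must store the segment: the policy can ignore such additional storing, which only lowers the rent. The optimum of that variant is at least $\Delta$, so the ratio $(1+1/p_0)\alpha_0$ holds there too.
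\end{Remark}

\subsection{Reactive Multicast Policy}\label{sub:policy}

To reduce the dependence on $p_0$, and to allow $p_0=0$, the BS postpones filling the nodes whose users are cheapest. Requests from their regions then supply opportunities to transmit.

Fix a guess $d$ of $\Delta$. For \emph{phases} $j=0,\dots,J-1$, put
\[
\rho_j=d2^{-j},\qquad k_j=\min\{k\ge0:u_{k+1}\pi_k>\rho_j\}.
\]
Then $k_j$ is nonincreasing and $\pi_{k_j}>0$. If $k=k_j\ge1$, then
\begin{equation}\label{eq:held}
r([k-1])\le u_k\pi_{k-1}\le\rho_j .
\end{equation}
Call phase $j$ \emph{heavy} if $k_j\ge1$ and $r_{k_j}>\rho_j$, and \emph{light} otherwise. In a light phase, $r([k_j])\le2\rho_j$. Among the phases with a given value of $k_j$, the heavy ones come last. Define
\[
\nu_j=2^{j+1}\pi_{k_j}\ \text{ (light)},\qquad \nu_j=2d/u_{k_j}\ \text{ (heavy)},\qquad M_j=\lfloor32\nu_j\rfloor .
\]

The program of phase $j$ is defined on $M_j$ slots with offset $0$ and $2^j$ type-$0$ slots:
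\begin{equation}\label{eq:lp2}
\min\ \sum_t\bar x_t+2^j\sum_{i\in[n]}r_is_i\qquad\text{s.t.}\quad s_i+\sum_tx_t([Y_{it},\infty))\ge1,\quad0\le s_i\le1 .
\end{equation}
Here $x_t$ is a distribution on $\{0\}\cup\{Y_{it}:Y_{it}\le64d\}$. Each position defines a rule, as for \eqref{eq:lp}, except that the surcharge is $0$ whenever the value of \eqref{eq:lp2} exceeds $64d$. The phase has two parts.
\begin{itemize}
\item \emph{Part 1} applies each of the first $M_j$ rules three times. It uses successive requests with $L\in\{0\}\cup[k_j]$ and regards their offsets as $0$.
\item \emph{Part 2} applies each of the other $2^j$ rules three times, on successive type-$0$ slots.
\end{itemize}
In both parts, exactly the reached nodes with $i>k_j$ store the segment.

A \emph{stretch} is an interval $j,\dots,j'$ of light phases with $\pi_{k_j}\le2\pi_{k_{j'}}$.

\begin{Algorithm}[Reactive Multicast]\label{alg:main}
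Given $d$ and a family of disjoint stretches, go through the phases in order.
\begin{itemize}
\item For a stretch $j,\dots,j'$ of the family, let $k=k_{j'}$ and let $B$ be the set of missing nodes outside $[k]$. Run the policy of Corollary~\ref{cor:aux} until the missing nodes of $B$ have total rent at most $\rho_{j'}$.
\item For any other light phase, run Part 1 and then Part 2.
\item Treat all heavy phases with the same $k_j=k$ as one block. First run Part 1 of each. Then fill node $k$ by paying the surcharge $Y_{kt}$ in the first type-$k$ slot $t=1,2,\dots$ with $Y_{kt}\le r_kt$. Then run Part 2 of each, in order.
\end{itemize}
Every other required transmission uses $y=U$ and stores nothing. The algorithm stops after $m$ requests.
\end{Algorithm}

The nodes in $[k]$ still lack the segment whenever the algorithm relies on their requests. So this is a valid reactive policy.

\begin{Lemma}[Cost of the Policy]\label{lem:main}
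Let $\Delta\le d\le2\Delta$. If the family has $K$ stretches and $H$ phases lie outside them, Algorithm~\ref{alg:main} has excess cost $O(1+H+K\alpha_0)\Delta$. The implied constant is absolute.
\end{Lemma}
\begin{proof}
See Appendix F.
\end{proof}

\subsection{Bounds on the Value Function}

Let $\kappa=u_n/u_1$ and $\Gamma=\log_2(2/p_0)$, with $\Gamma=\infty$ if $p_0=0$.

\begin{Theorem}[Two-Sided Bounds and Policy]\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given Problem~\ref{prob:main} with $m\ge2$ and $\delta\in(0,1)$, the algorithm runs in time polynomial in the input size, $m$ and $\log(1/\delta)$. It returns a number $\overline\Delta$ and a reactive policy that takes polynomial time per request. With probability at least $1-\delta$,
\[
\overline\Delta/\alpha\ \le\ \Delta\ \le\ \text{excess cost of the policy}\ \le\ \overline\Delta .
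\]
\begin{itemize}
\item[(a)] For every joint law of the node prices, $\alpha=C\min\{J,\ \Gamma\ln(2n)\}$.
\item[(b)] Under independent shadowing, the same holds with $\alpha=C\min\{\Gamma\ln J,\ \Gamma+\ln\kappa+\ln J\}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Suppose first that $\Delta\le d\le2\Delta$. We apply Lemma~\ref{lem:main} to three families of stretches, the last two only when $p_0>0$.

The empty family gives the ratio $O(J)$.

The second family consists of the maximal intervals of light phases on which $\lceil\log_2\pi_{k_j}\rceil$ is constant. A heavy phase with $k_j=k$ has $u_k\pi_{k-1}\le\rho_j<u_kp_k$, which forces $\pi_k>2\pi_{k-1}$. The number of such phases is therefore at most $1+\log_2(p_k/\pi_{k-1})\le2\log_2(\pi_k/\pi_{k-1})$. Summing over $k$ gives $H\le2\Gamma$. An interval ends only before a heavy phase, at a drop of $\lceil\log_2\pi_{k_j}\rceil$, or at the last phase. So $K=O(\Gamma)$, and the ratio is $O(\Gamma\alpha_0)$.

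The third family has at most two stretches. One consists of the phases with $\rho_j\ge u_n\pi_n$, which are light and have $k_j=n$. The other consists of those with $\rho_j<u_1p_0$, which have $k_j=0$. Here $H\le\Gamma+\log_2\kappa$, and the ratio is $O(\Gamma+\ln\kappa+\alpha_0)$.

Since $R\le\Delta\le mR$, one of the guesses $d=R2^h$, $0\le h\le J$, lies in $[\Delta,2\Delta]$. Combining the guesses, the families and the policies of Corollary~\ref{cor:aux} gives $O(J)$ candidates. All their surcharges are $O(mR)$, so the sum on the right of \eqref{eq:excess} is $O(m^2R)$ in every run. By Hoeffding's inequality, $O(m^4\log(2J/\delta))$ simulated runs per candidate estimate all excess costs within $R/2$, with probability at least $1-\delta$. Return the candidate with the least estimate, and let $\overline\Delta$ be that estimate plus $R/2$. The excess cost of this candidate is at most $\overline\Delta$. Also $\overline\Delta$ exceeds the excess cost of the best candidate by at most $R\le\Delta$.
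\end{proof}

Summing over segments, with $\delta$ divided among them, gives the same ratios for $\widetilde V_m(\widetilde S)-\widetilde V_m(\widetilde S_f^*)$ and for $\widetilde V_m(\widetilde S)$, at every cache state. By Lemma~\ref{lem:poisson}, they hold for the cost-to-go function under Poisson requests with $5\alpha$ in place of $\alpha$.

\section{Hardness under Correlated Shadowing}

\begin{Theorem}\label{thm:hard}
There is a constant $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $\Delta$ within a factor $1+c_0\ln\max(m,n)$ on all instances with arbitrarily correlated node prices. This holds even for $p_0=1/2$, and also for the total cost $\Delta+mr_0$.
\end{Theorem}
\begin{proof}
See Appendix G.
\end{proof}

\section{Conclusion}

We replaced the linear bounds on the value function of reactive multicast, which can be off by polynomial factors, with bounds and a policy that are accurate within $O(\log m)$. For correlated shadowing this order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For independent shadowing, and a fixed positive fraction of uncovered users, the factor falls to $O(\log\log m)$. We do not know whether a constant factor is achievable in that case, or whether the dependence on $p_0$ can be removed. Cache-size limits and proactive multicast are not covered by our analysis.

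\section*{Appendix A: Proof of Lemma \ref{lem:poisson}}

Take a policy for $k\ge1$ requests with excess cost $v$, and continue it with $y_t=U_t$. Rent never increases, so $k\,\E r(A_{k+1})\le v$. By \eqref{eq:excess}, the excess cost over $N$ requests is at most $\max(1,N/k)v$. In particular, $\Delta_N([n])\ge\min(1,N/m)\Delta$.

Now let $N$ be Poisson with mean $\mu$. Revealing $N$ in advance can only help \cite[Lemma~2]{LHW}, so $\Delta^W\ge\E\Delta_N([n])$. Write $N=N'+N''$, with Poisson summands of means $m$ and $\mu-m<1$. Then $\E(N'-m)^+=\E(m-N')^+\le\sqrt m/2$. Hence
\[
\E\min(1,N/m)\ge1-\frac1{2\sqrt m},\qquad \E\max(1,N/m)\le1+\frac1{2\sqrt m}+\frac1m .
\]
The quotient of these two bounds is at most $5$. If $\mu<1$, paying $U_t$ has excess cost at most $\mu R$, while $\Delta^W\ge\Pr(N\ge1)R\ge\mu R/2$.

\section*{Appendix B: Proof of Lemma \ref{lem:compare}}

We feed some of the slots to a virtual copy of an optimal policy for Problem~\ref{prob:main}. In virtual state $A$, let $\theta=\pi_k/(\pi+r(A)/u)$. Then $\theta\le1$ and $\theta(p_0+p(A))\le\pi_k=\Pr(Z\ge0)$. Using $L$ and independent coins, we can thus assign the next slot to one of four disjoint cases.
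\begin{itemize}
\item With probability $\theta p_0$, it has $L=0$ and is passed on with its own $U$.
\item With probability $\theta p(A)$, it has $Z\ge0$ and is passed on with $(L,U)$ redrawn conditionally on $L\in A$.
\item With probability $\theta(1-p_0-p(A))$, it is passed on as a request served by a cache node.
\item Otherwise it is not passed on.
\end{itemize}
The vector $X$ is kept. The virtual requests have the correct law, and $m$ of them take at least $m$ slots.

Use the virtual net payment as the surcharge. It reaches every node that the virtual policy fills, and its expected total is at most $\Delta$. In state $A$, a virtual request takes $1/\theta$ slots on average. Each of these slots incurs rent at most $\min\{r(A),r(B)\}$. The expected rent per virtual request is therefore at most $r(A)(\pi+r(B)/u)/\pi_k$. Summing, and using $\E\sum_tr(A_t)\le\Delta$, gives the stated bound for this schedule. The hindsight minimum is no larger.

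\section*{Appendix C: Proof of Lemma \ref{lem:inter}}

(i) If $mr_i\le2D$, the claim is immediate. Suppose otherwise. By Markov's inequality, the hindsight minimum is at most $2D$ with probability at least $1/2$. In that event $\tau_i\le2D/r_i<m$, so one of the first $2D/r_i$ slots has $Y_{it}\le2D$. A union bound gives $\Pr(Y_i\le2D)\ge r_i/(4D)$. At most $2D/r_i$ slots have $r_it<2D$. Every later slot ends the wait with conditional probability at least $r_i/(4D)$. The expected wait is at most $6D/r_i$.

(ii) Solve \eqref{eq:lp} on $m$ random slots, and put $q_{it}=\E x_t([Y_{it},\infty))$ and $\bar s_{it}=\E s_{it}$. A use of rule $t$ solves the program on a sample with exactly this law. So it has mean surcharge $\E\bar x_t$ and reaches $i$ with probability $q_{it}$, independently of all other uses. The probability that all $\Lambda$ uses of each of the rules $1,\dots,t-1$ miss node $i$ is at most
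\[
\exp\Big(-\Lambda\sum_{v<t}q_{iv}\Big)\le e^{-\Lambda(1-\bar s_{it})}\le\bar s_{it}+e^{-\Lambda}.
\]
The last step is convexity in $\bar s_{it}\in[0,1]$.

If $\tau_i\ge v$, then this event occurs for $t=\lceil v/(2\Lambda)\rceil$, and $\sigma_i\ge\lceil v/2\rceil$. The first event depends on the odd slots and the second on the even slots, so they are independent. Summing over $v$ gives
\[
\E\tau_i\le2\Lambda\sum_t\bar s_{it}+2e^{-\Lambda}\E\sigma_i .
\]
The odd slots cost at most $\Lambda\sum_t\E\bar x_t$ in expectation, and the background at most $c$. An even slot $2t$ is raised on behalf of node $i$ at most once, and by at most $r_it=r_i\tau_i/2$. The expected total is thus at most
\[
\Lambda\sum_t\E\bar x_t+c+\frac32\sum_ir_i\E\tau_i\le3\Lambda D+c+3e^{-\Lambda}\mathcal R .
\]

\section*{Appendix D: Proof of Lemma \ref{lem:plan}}

Complete the sample $z$ with node prices $X_{it}$, and condition on $z$. Fix $j$ and $\beta=b2^{-\ell}\in\mathcal G$. Let $\mathcal F_\ell$ be the set of sequences $f\in\mathcal G^m$ whose entries are all at least $\beta$, with at most $\frac32 2^\ell$ of them larger than $\beta$. Each larger entry is one of at most $mJ$ position--value pairs, and $mJ+1\le4^J$. Hence $|\mathcal F_\ell|\le2^{3J2^\ell}$.

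For $f\in\mathcal F_\ell$, define
\[
S(f)=\sum_{i:\,\beta_{ij}=\beta}\frac{\omega_{ij}}{\beta}\,\one\big(X_{it}>z_t+f_t\text{ for all }t<2^j\big).
\]
The summands are independent and lie in $[0,1]$. Since $2^{-x}\le1-x/2$ on $[0,1]$,
\[
\Pr\big(S(f)\le2^\ell\big)\le2^{2^\ell}\,\E2^{-S(f)}\le2^{2^\ell}e^{-\E S(f)/2}.
\]
So the probability that some $f\in\mathcal F_\ell$ has both $\E S(f)>12J2^\ell$ and $S(f)\le2^\ell$ is at most $(16e^{-6})^{J2^\ell}\le25^{-J}$. There are $J(J+1)$ pairs $(j,\ell)$, and $J(J+1)25^{-J}<1/8$. By Markov's inequality, the hindsight minimum exceeds $b$ with probability at most $D/b$. Assume that neither bad event occurs.

Let $(a_t)$ be a hindsight optimum. Each $a_t$ is at most $b$; round it up to $\hat a_t\in\mathcal G$. Then $\hat a_t\le2a_t+b2^{-J}$, so $\sum_t\hat a_t\le3b$. For given $(j,\ell)$, let $f_t=\max(\hat a_t,\beta)$. Entries larger than $\beta$ are at least $2\beta$, so $f\in\mathcal F_\ell$.

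A node counted in $S(f)$ is not reached by $(a_t)$ before slot $2^j\le m$. It therefore has $r_i\tau_i\ge\omega_{ij}$. Hence $\beta S(f)\le b$, that is, $S(f)\le2^\ell$. As the first bad event does not occur, the mean attached to this sequence is at most $12J2^\ell$. In other words,
\[
\sum_{i:\,\beta_{ij}=\beta}\omega_{ij}\prod_{t<2^j}\bar F_i(z_t+f_t)\le12Jb .
\]
Finally, $\bar F_i(z_t+\beta)\bar F_i(z_t+\hat a_t)\le\bar F_i(z_t+f_t)$. Summing over the $J+1$ grid values gives $G_j\le24J^2b$. The existence of such a plan depends on $z$ alone, which proves the lemma.

\section*{Appendix E: Proof of Lemma \ref{lem:back}}

\subsubsection*{1) Planning}
A trial has at most $\binom{2J}{J-1}\le4m^2$ cap vectors. For each of them, $\max_j\ln G_j(x)$ is a maximum of log-sum-exp functions of $x$; identically zero $G_j$ are omitted, and $G_0>0$. This function is convex, and its subgradients have entries bounded by $J$. The feasible set is a unit cube cut by a half-space. So the projected subgradient method attains additive error $\ln2$ in polynomial time. A trial with $b\ge m\,r(B)$ always succeeds, because $G_j(x)\le2^jr(B)\le b$. Hence there are at most $J+1$ trials.

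Suppose the plan of Lemma~\ref{lem:plan} exists. Round each $\max_{t\in I_j}\hat a_t$ up to a multiple of $3b/J$. This gives caps with sum at most $6b$, for which the indicator vector $x$ of the plan is feasible. Truncating the factors at $2^{-J}$ raises each product by at most $2^{-J}$. Thus $G_j(x)\le24J^2b+r(B)\le25J^2b$, and the trial succeeds.

A trial with $b\ge8D$ therefore fails with probability at most $1/4$. The first such budget $b^*$ is less than $16D$, since $r(B)\le D$. Consequently
\begin{equation}\label{eq:budget}
\sum_b b\Pr(\text{the trial with budget }b\text{ is made})\le b^*+b^*\sum_{h\ge0}2^h4^{-h}\le48D .
\end{equation}
From now on $b$ denotes the accepted budget. In particular, $\E b\le48D$.

\subsubsection*{2) Rounding}
An allowed pair is selected with probability $x_{ta}$. Given Step 1, the selected pairs cost at most $3b$ on average. The extra pairs cost at most $6b$, and the minimum surcharges at most $b$. Hence $c\le480D$.

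In each $I_j$, the number of selected pairs in any prefix of the sorted list is at least the $x$-mass of that prefix minus one. The extra pair has a value of $z_t+a$ at least as large as every allowed pair. Placed first, it makes up this deficit in every prefix. By summation by parts, for every nonnegative nondecreasing function $h$,
\[
\sum_{(t,a)\in\mathcal P,\ t\in I_j}h(z_t+a)\ \ge\sum_{(t,a)\text{ allowed},\ t\in I_j}x_{ta}\,h(z_t+a).
\]
Take $h=-\ln\max\{\bar F_i,2^{-J}\}$ for each $i$. It follows that the rounded plan always has $G_j\le G_j(x)\le50J^2b$.

\subsubsection*{3) Length of a Sweep}
Regard the sequence of slots as unending. Consider a sweep with $k$ indices, for a sample $z$ that is not conditioned on acceptance.

The greedy matching is complete after $s$ slots whenever some complete matching of the indices to these slots, with $z_t\le Z$, exists. To see this, suppose that greedy gives index $t$ to the first slot, while the other matching gives it $t'$ or nothing. Then $z_{t'}\le z_t$, so the slot that served $t$ can serve $t'$ or be left unused. Induction on the slots completes the argument.

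Sort the $s$ real and $k$ sampled offsets in decreasing order, breaking ties at random. They are i.i.d., so the order is uniform. A complete matching exists if no prefix has more sampled than real offsets. By the ballot theorem \cite{Feller}, this has probability $(s+1-k)/(s+1)$ for $s\ge k$. So the length $T$ of the sweep satisfies $\Pr(T>s)\le k/(s+1)$ for all $s\ge0$, and
\[
\E\min(T,m)\le k\sum_{s=1}^m\frac1s\le kJ .
\]

Let $T_j$ be the end of stage $j$, with $T_0=0$. Put $\ell_j=\min(T_j-T_{j-1},m)$ for $j<J$, and $\ell_J=m$. These lengths depend only on $z$ and the real offsets. For an unconditioned sample, $\E\ell_j\le J(J+3)2^j$. Bound $b\ell_j$ by the sum of the corresponding products over all trials that are made, accepted or not. The sample of a trial is independent of whether that trial is made. So \eqref{eq:budget} gives
\begin{equation}\label{eq:length}
\E[b\,\ell_j]\le48D\,J(J+3)2^j .
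\end{equation}

\subsubsection*{4) Residual}
Condition on the plan and on all real offsets. By time $T_j$, each pair $(t,a)\in\mathcal P$ with $t<2^j$ has been paid in its own slot, whose offset is at least $z_t$.

For $j\ge1$, the last sweep of stage $j$ starts after at least $(J+2)(2^j-1)\ge2^{j+1}$ slots. Either $\beta_{ij}=b2^{-J}$ or $\beta_{ij}<2^{j+1}r_i$. Hence each slot $v$ of this sweep has $\max(a'_v,r_iv)\ge\beta_{ij}$. Prices are independent across slots and independent of the offsets. So the conditional probability of $\sigma_i>T_j$ is at most $g_{ij}$. This also holds for $j=0$, as $g_{i0}=1$.

If $r_i2^j\le b$, the conditional expected rent of node $i$ during stage $j+1$ is at most
\[
r_ig_{ij}\ell_{j+1}=\omega_{ij}g_{ij}\ell_{j+1}2^{-j}.
\]
Now consider the first $j<J$ with $r_i2^j>b$, if there is one. Conditioning on the plan only, Lemma~\ref{lem:inter}(i) bounds all expected rent after $T_j$ by $6Dg_{ij}=\omega_{ij}g_{ij}\cdot6D/b$. Summing over nodes, and using $G_j\le50J^2b$, \eqref{eq:length} and $J\ge2$,
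\[
\mathcal R\le\sum_{j=0}^{J-1}50J^2\big(2^{-j}\E[b\,\ell_{j+1}]+6D\big)\le50J^3\big(96J(J+3)+6\big)D\le12100J^5D .
\]

\section*{Appendix F: Proof of Lemma \ref{lem:main}}

We run all phases to completion on an unending sequence of requests. If a stretch, or the filling of node $k$ in a heavy block, lasts $m$ slots, the lifetime is over. We then end that step and regard its target nodes as filled. This does not affect the first $m$ requests. By \eqref{eq:excess}, it suffices to bound the surcharges and rent of this process, plus $m$ times its final rent.

\subsubsection*{1) Effect of One Phase}
Let $k=k_j$, and consider the first $2^j\le m$ requests under an optimal policy. We claim that it makes at most $\nu_j$ transmissions on average. In a light phase, \eqref{eq:prefix} bounds this number by $2^j\pi_k+d/u_{k+1}\le\nu_j$. In a heavy phase, \eqref{eq:prefix} with index $k-1$ and \eqref{eq:held} bound it by $2^j\pi_{k-1}+d/u_k\le\nu_j$.

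Run this policy on the sample of \eqref{eq:lp2}, with one request for each type-$0$ slot. When the user is in the region of a missing node, take $X$ from the next unused offset-$0$ slot, or draw it afresh if none is left. By Markov's inequality, these slots run out with probability at most $\nu_j/(M_j+1)\le1/32$. The net payments plus $2^jr(A_{2^j+1})$ have mean at most $2\Delta\le2d$, so they exceed $64d$ with probability at most $1/32$. Outside these two events, the net payments, lowered to the nearest permitted values, give a solution of \eqref{eq:lp2} of value at most $64d$.

Let $\mathcal E$ be the event that \eqref{eq:lp2} has value at most $64d$, so $\Pr(\mathcal E)\ge15/16$. Put $\bar s_i=\E[s_i\one_{\mathcal E}]$. Then $\sum_ir_i\bar s_i\le64\rho_j$, and the phase pays at most $192d$ in expected surcharges. The probabilities with which its rules reach node $i$ sum to at least $15/16-\bar s_i$. As in Appendix C, the three repetitions all miss $i$ with probability at most
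\begin{equation}\label{eq:miss}
\bar s_i+\tfrac1{16}+e^{-3}\le\bar s_i+\tfrac18 .
\end{equation}
Different phases use different requests and samples, so these events are independent across phases.

\subsubsection*{2) Remaining Rent}
Let $Q_j$ be the expected rent of the missing nodes after phase $j$. Inside a heavy block, we ignore here the effect of Part 1 of later phases, which can only overstate the rent. Put $Q_{-1}=R$ and $\rho_{-1}=2d$. We claim that $Q_j\le88\rho_j$ for $j=-1$, after each stretch, and after each phase outside the stretches.

The case $j=-1$ holds since $R\le d$. After a stretch ending at $j'$, the rent is at most $3\rho_{j'}$. After any other phase $j$, the missing nodes in $[k_j]$ have rent at most $2\rho_j$. For a heavy phase this follows from \eqref{eq:held}, since node $k_j$ has been filled. By \eqref{eq:miss} and induction,
\[
Q_j\le2\rho_j+64\rho_j+Q_{j-1}/8\le88\rho_j .
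\]
In particular, $mQ_{J-1}\le176d$.

\subsubsection*{3) Phases Outside the Stretches}
Rent never increases, and the lengths used below are independent of the state at the start of the step in question.

A light phase lasts $3M_j/\pi_{k_j}+3\cdot2^j\le195\cdot2^j$ requests on average. It starts with expected rent at most $176\rho_j$. So it costs $O(d)$.

A heavy block with index $k$ starts with expected rent at most $176r_k$. Each Part 1 lasts $3M_j/\pi_k\le192d/(u_k\pi_k)\le192d/r_k$ requests on average, and so costs $O(d)$. By \eqref{eq:prefix} with index $k-1$, Lemma~\ref{lem:compare} applies with $(\pi,u)=(\pi_k,u_k)$. It gives $D_k(\{k\})\le3\Delta$. By Lemma~\ref{lem:inter}(i) for the zero background, filling node $k$ takes at most $18\Delta/r_k$ requests and a surcharge of at most $18\Delta$, on average. This also costs $O(d)$. Part 2 of phase $j$ lasts $3\cdot2^j$ requests, at expected rent at most $Q_{j-1}\le176\rho_j$. So the block costs $O(d)$ per phase.

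\subsubsection*{4) Stretches}
For a stretch $j,\dots,j'$, let $k=k_{j'}$, and apply Lemma~\ref{lem:compare} with $(\pi,u)=(\pi_{k_j},u_{k_j+1})$. Since $\pi\le2\pi_k$ and $u\pi>\rho_j$,
\[
D_k(B)\le\big(3+2r(B)/\rho_j\big)\Delta .
\]
The set $B$ is random with $\E r(B)\le176\rho_j$, so $\E D_k(B)\le355\Delta$. While the stretch runs, the rent $r([k])\le2\rho_{j'}$ is less than twice the rent of the missing nodes of $B$. The stretch therefore costs at most $3\alpha_0\cdot355\Delta$ in expectation.

Adding these contributions and using $d\le2\Delta$ proves the lemma.

\section*{Appendix G: Proof of Theorem \ref{thm:hard}}

We use the result of Dinur and Steurer \cite[Corollary~1.5]{DS}: for every $\varepsilon>0$, approximating the minimum size of a set cover within $(1-\varepsilon)\ln N$ is NP-hard, where $N$ is the size of the instance.

Let $S_1,\dots,S_K$ cover $[n]$, and let $\sigma\le n$ be the minimum size of a cover. Set $m=2n^3K$, $p_0=1/2$ and $p_i=1/(2n)$. Let $U=1/m$ in $\mathcal C_0$ and $U=1/(nK)$ elsewhere. Then $mr_0=1/2$ and $mr_i=n$. At each request, draw one of the $K$ sets uniformly. Its nodes have price $1$, and all other nodes have price $n$. Let $V=\Delta+1/2$ be the optimal total cost.

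Fix a minimum cover. Pay $1$ the first time each of its sets is drawn at a transmission, and pay $U$ otherwise. All nodes are filled after at most $\sigma K\le nK$ transmissions on average. Hence $V\le\sigma+1+1/2\le3\sigma$.

Conversely, every run satisfies $\sum_ty_t+m\,r(A_{m+1})\ge\sigma$. Indeed, either some node is never filled, or some payment is at least $n$, or the sets drawn at payments of at least $1$ form a cover. An optimal policy has $m\,\E r(A_{m+1})\le\Delta\le V$, so $V\ge\sigma/2$.

An estimate of $\Delta$ or of $V$ within a factor $\alpha$ thus gives an estimate of $\sigma$ within a factor $6\alpha$. Since $n$ and $m$ are polynomial in the size of the set cover instance, the theorem follows for a sufficiently small $c_0$.

\end{document}
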